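\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Ill-Conditioned Item-Item Ranking from Exact Comparisons\\ at the Optimal Rate in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Item-item collaborative filtering learns a $d\times d$ similarity matrix $M=ZZ^T$ of rank $r$ from random comparisons ``is $M_{ij}>M_{ik}$?'', and is scored by the fraction of comparisons it predicts correctly (the AUC). About $dr/\epsilon$ comparisons suffice for an AUC of $1-\epsilon$ if computation is unlimited. The available bounds for convex relaxations ask for $d/\epsilon^3$, and local analyses break down when $M$ is ill-conditioned, because the comparisons no longer determine $M$ stably. We give a polynomial-time algorithm that needs no initial point and reaches an AUC of $1-\epsilon$ from $(d/\epsilon)\cdot\mathrm{poly}(r,\mu,\lambda_1/\lambda_2,\log d)$ comparisons, for any sample size up to $d^2$. The rows of $Z$ may come from any unknown density within a factor $\mu$ of a centered log-concave one. The eigenvalues $\lambda_3,\dots,\lambda_r$ are arbitrary, so the condition number $\lambda_1/\lambda_r$ does not enter, even logarithmically. A lower bound shows that the rate $d/\epsilon$ is optimal.
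\end{abstract}

\section{Introduction}

An item-item recommendation system models the similarities among $d$ items by a matrix $M=ZZ^T$ with $Z\in\R^{d\times r}$ and $r\ll d$. Its output is a ranking of each row of $M$, and its training data are often ordinal as well. A sample is a triplet $(i,j,k)$ with one bit, which says whether item $i$ is more similar to $j$ or to $k$. The standard method minimizes the Bayesian Personalized Ranking (BPR) loss, and the standard score is the AUC~\cite{bpr}.

Real similarity matrices have quickly decaying spectra, so their condition number $\kappa=\lambda_1/\lambda_r$ is large. Zhang, Chiu and Zhang~\cite{zcz} showed that a preconditioner removes $\kappa$ from the local convergence rate of SGD when numerical entries of $M$ are observed. Their largest experiment concerns the ordinal problem instead. It draws random triplets, labels them by exact comparison of entries of $M$, and reports the AUC against the number of samples. They saw a similar acceleration there and left its justification open.

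Behind that experiment lies a more basic question. \emph{Can any efficient algorithm learn to rank an ill-conditioned matrix from as few comparisons as information theory allows?} With $T$ exact comparisons, exhaustive search misranks a fraction of about $dr/T$. We know of no published polynomial-time guarantee for this problem that decays faster than $\sqrt{d/T}$, even when $\kappa=1$.

\paragraph{Contributions}
We attain the rate $d/T$ in time polynomial in both $d$ and $r$ (Theorem~\ref{thm:main}), and show that no algorithm has a better rate (Theorem~\ref{thm:lower}). The algorithm does not know the distribution of the items, whose density may be discontinuous, asymmetric and multimodal. The spectrum enters only through $\kappa_2=\lambda_1/\lambda_2$. For example, $\lambda_l=2^{-l}$ has $\kappa=2^{r-1}$ but $\kappa_2=2$.

The algorithm never estimates $M$. It alternates between rankings and subspaces. From a ranking with error $\delta$, it builds a small subspace that nearly contains the columns of $Z$, without identifying them. From that subspace and fresh comparisons, it builds a ranking with error $\delta/2$. The main new ingredient is a rigidity inequality for sums of univariate functions (Lemma~\ref{lem:rigid}), which keeps the dimension of the subspace independent of $\delta$ and $\kappa$.

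\paragraph{Related work}
For numerical observations, the effect of conditioning is now well understood; see \cite{tong,zcz,kelner,cai}. For comparisons, convex methods were analyzed in \cite{park,jain,negahban}. They give errors of order $\sqrt{d/T}$, in a surrogate loss or under a known noisy link, with constants that diverge as the noise vanishes. Sankagiri et al.~\cite{sankagiri} prove linear convergence of a factored method. They assume a warm start, observe comparison probabilities rather than bits, and need a number of samples proportional to $\kappa^2$. Completion under unknown monotone transformations is studied in \cite{ganti,gunasekar}.

The rate $dr/T$ without computational limits comes from counting sign patterns~\cite{srebro,alon}. Its margin version is studied in \cite{alon,margin}, and worst-case hardness of fitting triplets in \cite{collapse}. The theory of ordinal embedding shows that complete comparisons determine a point configuration in the large-sample limit~\cite{arias,coda}. Landmarks have been used there with adaptively chosen queries~\cite{ghosh}.

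We borrow several tools. Halving the error in rounds follows localized learning of halfspaces~\cite{abl}. Vanishing sums of univariate functions are the abelian relations of web geometry, where exact relations are known to form a finite-dimensional space~\cite{web}. They appear in statistics as additive principal components~\cite{donnell}. We also use barycentric spanners~\cite{ak}, outlier removal by leverage~\cite{dv}, and random projection of large-margin classifiers~\cite{av}.

\section{Background: What comparisons determine}

For a matrix $N$ and a triplet $\tau=(i,j,k)$, write $N_\tau=N_{ij}-N_{ik}$. Let $\sgn x=1$ if $x>0$ and $\sgn x=-1$ otherwise. We observe independent uniform triplets $\tau\in[d]^3$ with labels $Y=\sgn M_\tau$, and want to minimize
\[
\err(N)=\Pr_\tau[\sgn N_\tau\ne\sgn M_\tau]=1-\mathrm{AUC}(N).
\]
We assume that the rows of $Z$ are
\begin{equation}\label{eq:model}
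z_j=\Sigma^{1/2}g_j,\qquad g_1,\dots,g_d\ \text{i.i.d.\ with a density between }\pi/\mu\text{ and }\mu\pi.
\end{equation}
Here $\mu\ge1$, and $\pi$ is any log-concave density on $\R^r$ with mean zero and identity covariance. The matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_r\ge0$, with $r\ge2$ and $\lambda_2>0$. Examples include all centered Gaussians of rank at least two, and all densities bounded above and below on a convex body centered at the origin. The ratio $\kappa_2=\lambda_1/\lambda_2$ measures how much the rankings vary from row to row. In the limit $\kappa_2=\infty$, all rows rank the items in the same way, up to reversal.

The statistical benchmark is the following.

\begin{thm}[after \cite{srebro,alon}]\label{thm:count}
Fix $M$, and draw $n$ uniform triplets. With probability at least $1-d^{-3}$, every $N$ of rank at most $\bar r$ satisfies
\[
\err(N)\le2\,\widehat{\err}(N)+Cd\bar r\log d/n,
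\]
where $\widehat\err$ is the error on the sample and $C$ is an absolute constant.
\end{thm}

Thus any rank-$r$ matrix that fits the sample has the optimal rate, and the difficulty is to find one. A convex relaxation replaces the rank by a norm and a margin $\gamma$. The relaxed class has effective dimension about $d/\gamma^2$, while a fraction of about $\gamma$ of the triplets violate the margin. Balancing $\gamma+d/(\gamma^2T)$ gives only $(d/T)^{1/3}$.

Local analyses in the style of \cite{zcz} show that the iterates approach $M$. For comparisons, this goal conflicts with ill-conditioning. Take $r\ge6$ and $\Sigma=\diag(1,1,1/\kappa,\dots,1/\kappa)$, and let $M_0$ be the rank-two limit of $M$ as $\kappa\to\infty$. The matrix with entries $(M_0)_{ij}+(M_0)_{ij}^3$ is positive semidefinite, has rank at most six, and ranks every row as $M_0$ does. Its error tends to zero as $\kappa\to\infty$, yet it stays far from every multiple of $M$.

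\section{Proposed algorithm and main result}

Let $P=\mu r\kappa_2\log d$ and $m=r+1$. The algorithm has four parameters $1/h,B_0,B,1/\eta$. Each is a fixed power of $P$, and the proof chooses them in this order. We write $\E_j$ for the average over $j\in[d]$.

For $p\in[0,1]$ let $\bar p=\min(p,1-p)$, and for $x\in[0,1]^m$ let $\omega(x)=\min_a\bar x_a$. Call a Lipschitz function $q:[0,1]\to[-1,1]$ \emph{regular} if $\bar p\,|q'(p)|\le1$ almost everywhere. Let $\mathcal F$ be the polytope of regular functions that are affine between consecutive multiples of $1/d$. Cut $[1/d,1-1/d]$ into $\lceil2h^{-1}\log d\rceil$ intervals, called \emph{bins}, on each of which $\int dp/\bar p\le h$.

Start from $N=0$, and run one round for each $\delta=1,\frac12,\frac14,\dots$ that exceeds $\epsilon$. A round takes $n=\lceil d/(\eta^3\delta)\rceil$ fresh samples $(\tau_t,Y_t)$. It also draws $\lceil C\log d\rceil$ disjoint random \emph{panels} of $m$ items, for a large absolute constant $C$. For each panel, whose members we index by $a=1,\dots,m$, it computes a candidate as follows.

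\begin{enumerate}
\item \textbf{Features.} Let $\hat R_{aj}=\frac1d\#\{k:N_{ak}<N_{aj}\}$, $\hat R_j=(\hat R_{aj})_a$ and $\hat\omega_j=\omega(\hat R_j)$. Define
\[
\hat J(q)=\E_j\,\hat\omega_j\Big|\sum_aq_a(\hat R_{aj})\Big|,\qquad
\mathcal Q=\{q\in\mathcal F^m:\hat J(q)\le B_0\delta\}.
\]
Let $\Lambda q\in\R^{D_0}$ list the integral of each $q_a$ over each bin. Compute a barycentric spanner: tuples $q^{(1)},\dots,q^{(D_0)}\in\mathcal Q$ such that every point of $\Lambda\mathcal Q$ is a combination of the $\Lambda q^{(l)}$ with coefficients in $[-2,2]$. This takes polynomially many linear programs~\cite{ak}. Give item $j$ the feature vector $v_j=(q_a^{(l)}(\hat R_{aj}))_{a,l}\in\R^D$, where $D=mD_0$.

\item \textbf{Splitting.} Let $S_0$ be the set of unassigned items with $\hat\omega_j>0$, and put
\[
\Gamma_S=\delta^2I+\frac{\sum_{j\in S}\hat\omega_jv_jv_j^T}{\sum_{j\in S_0}\hat\omega_j},\qquad K=2D\log(1+D/\delta^2).
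\]
Start from $S=S_0$. While some $j\in S$ has $v_j^T\Gamma_S^{-1}v_j>K$, remove it. Assign the remaining items to a new group, and repeat until $S_0$ is empty. Restrict each feature to each group, extending it by zero. Let the columns of $V$ be an orthonormal basis for the span of these vectors in $\R^d$.

\item \textbf{Fitting.} Let $\mathcal X=\{x\in[\delta,B]^d:\E_j\hat\omega_jx_j\le B\delta\}$ and $\gamma_\tau(x)=\eta\sqrt{x_i}(\sqrt{x_j}+\sqrt{x_k})$. Over matrices $N'=VA^T+AV^T+W$, solve
\begin{equation}\label{eq:fit}
\min_{A,W}\ \max_{x\in\mathcal X}\ \frac1n\sum_{t=1}^n\frac{\gamma_{\tau_t}(x)}{\gamma_{\tau_t}(x)+y_t},\qquad y_t=Y_tN'_{\tau_t}+\eta\delta,
\end{equation}
to accuracy $\eta\delta$. The constraints are $y_t\ge0$ for all $t$, $\|A\|_F\le Bd$, $W\succeq0$, and $(W_{jj}+\delta)_j\in\mathcal X$.

\item \textbf{Rounding.} Factor $W=XX^T$, and apply a Gaussian random projection to the rows of $X$, into dimension $\lceil C\eta^{-2}\log d\rceil$. The candidate is $N'$ with $W$ replaced by the Gram matrix of the projected rows.
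\end{enumerate}
The round replaces $N$ by the candidate that makes the fewest mistakes on its $n$ samples.

\begin{thm}[Main]\label{thm:main}
There is an absolute constant $C_\star$ with the following property. Under model \eqref{eq:model}, let $d\ge3$ and $P^{C_\star}/d\le\epsilon<1$. The algorithm uses
\[
T\le P^{C_\star}\cdot d/\epsilon
\]
comparisons and $d^{O(1)}$ arithmetic operations, where the exponent is absolute. With probability at least $1-1/d$, it returns a matrix $N$ of rank at most $P^{C_\star}$ with $\err(N)\le\epsilon$. This remains true if the labels of all sampled triplets with $|M_\tau|\le\lambda_1\epsilon/P^{C_\star}$ are set by an adversary who knows the items and the triplets.
\end{thm}

Equivalently, the error is at most $P^{C_\star}d/T$ for every $T\le d^2$. Only upper bounds on $\mu$, $\kappa_2$ and $r$ are needed. To overestimate the rank, append independent Gaussian coordinates to $g_j$ and zero eigenvalues to $\Sigma$. The last sentence of the theorem covers labels that come from a small entrywise perturbation of $M$, which may have full rank.

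\begin{thm}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that, if $z_j\sim\mathcal N(0,I_r)$ with $r\ge2$ and $rd\le T\le cd^2/\log d$, then every algorithm given $T$ uniform triplets with exact labels has $\E\,\err(N)\ge c\,rd/T$.
\end{thm}

\section{Key ideas for the proof}

Rotate and rescale so that $\Sigma$ is diagonal and $\lambda_1=1$. We write $X\lesssim Y$ if $X\le P^cY$ for an absolute constant $c$ that does not depend on $\eta$ or $C_\star$. Consider a round that starts with $\err(N)\le\delta$. We call a panel \emph{good} if, roughly, its vectors are in general position and $N$ ranks its rows with error $\lesssim\delta$. Appendix~\ref{app:panel} gives the definition.

The rows of $M$ indexed by a good panel span all other rows. We know the order within each of these rows approximately, but not the increasing function that converts ranks to values. Resolving such a function to accuracy $\delta$ takes a power of $1/\delta$ parameters. Paying that much for every item would ruin the rate.

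However, any $r+1$ rows of $M$ are linearly dependent. Suitable multiples of the unknown functions therefore sum to zero, and so form a tuple in $\mathcal Q$. There can be other tuples in $\mathcal Q$, and we cannot tell which one is true. Our rigidity inequality says that none of them oscillates much within a bin. The reason is that we can move an item so that its score in row $a$ changes while its score in row $b$ does not, so no $q_b$ can cancel a fast oscillation of $q_a$. Hence a tuple in $\mathcal Q$ is determined to accuracy about $\delta$ by its bin integrals, and the number of bins does not depend on $\delta$. The features then represent all the tuples at once.

\begin{lem}[Features]\label{lem:feat}
For a good panel and each $l\le r$, there is $\beta_l$ with $\|\beta_l\|\lesssim1$ and
\[
\E_j\,\hat\omega_j|\lambda_lg_{jl}-\beta_l^Tv_j|\lesssim\delta.
\]
\end{lem}

The coordinate $g_{jl}$ is thus known only to accuracy $\delta/\lambda_l$. But it enters $M$ with the coefficient $\lambda_l$, so the eigenvalue cancels, provided that the approximation stays bounded. The splitting step ensures this by controlling leverage scores, which also play a central role in \cite{zcz}.

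\begin{lem}[Residual]\label{lem:resid}
For every panel, $V$ has $\lesssim1$ columns. For a good panel, $M=VA_\star^T+A_\star V^T+W^\star$, where
\[
\|A_\star\|_F\lesssim d,\qquad W^\star\succeq0,\qquad\max_jW^\star_{jj}\lesssim1,\qquad\E_j\hat\omega_jW^\star_{jj}\lesssim\delta.
\]
\end{lem}

The weight $\hat\omega_j$ reflects a real loss of information. A ranking with error $\delta$ may scramble its top $\sqrt\delta$ fraction of items, whose features are then useless. The symmetry of the item-item model repairs this loss. The free matrix $A$ absorbs every term that is linear in the feature errors, so an entry of $W^\star$ is a product of the errors of \emph{two} items. The total cost is $\sqrt\delta\cdot\sqrt\delta=\delta$.

Rounding perturbs $W_{ij}$ by at most $\eta\sqrt{W_{ii}W_{jj}}$. The margin that a solution needs therefore depends on the solution itself. Problem \eqref{eq:fit} handles this by asking for good margins against every admissible diagonal $x$. It is tractable because $\gamma/(\gamma+y)$ is concave in $\gamma$ and convex in $y$. The last lemma shows that the ground truth has such margins.

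\begin{lem}[Margins]\label{lem:margin}
With probability at least $1-d^{-3}$ over the triplets of the round, every good panel satisfies
\[
\Psi:=\max_{x\in\mathcal X}\frac1n\sum_{t=1}^n\frac{\gamma_{\tau_t}(x)}{\gamma_{\tau_t}(x)+|M_{\tau_t}|}\lesssim\eta\delta+\frac1d+\frac dn.
\]
\end{lem}

The candidate thus has training error about $\eta\delta$ and rank about $\eta^{-2}$, and Theorem~\ref{thm:count} completes the round. Appendix~\ref{app:proof} contains the full proofs.

\section{Conclusions}

For a broad nonparametric family of items, exact comparisons can be used at the optimal rate $d/T$ in polynomial time, however small the trailing eigenvalues are. It is enough to learn a subspace containing every plausible factor, even when the true factor cannot be identified. The result has limits. The exponent $C_\star$ is large, the dependence on $r$ is not optimal, and we have not removed the dependence on $\lambda_1/\lambda_2$. The algorithm solves convex programs, and we have not tested it numerically. Whether preconditioned SGD on the BPR loss attains the same rate remains open.

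\appendix
\section{Proof of the theoretical results}\label{app:proof}

\subsection{Preliminaries}

The letters $c,C$ denote absolute constants that may change from line to line. Since $d\ge P^{C_\star}$, we may assume that $d$ exceeds any fixed power of $P$. Also $\delta\ge1/d$ in every round. We use the following standard facts. For (F1)--(F3), see \cite[Section~5]{lv} and \cite{bobkov}.

\begin{itemize}
\item[(F1)] Products, minima and marginals of log-concave functions are log-concave. If $F$ is the distribution function of a log-concave density, then $F$ and $1-F$ are log-concave.
\item[(F2)] Let $f$ be a log-concave density on $\R$ with standard deviation $s$. Then $c/s\le\sup f\le1/s$. Each side of the mean has mass at least $1/e$, and the mass farther than $ts$ from the mean is at most $e^{1-t}$. The function $f\circ F^{-1}$ is concave, and hence $f(F^{-1}(p))\ge c\bar p/s$.
\item[(F3)] A log-concave density on $\R^r$ with covariance $\succeq s^2I$ is at least $e^{-Cr}$ times its supremum on the ball of radius $s/9$ about its mean. A log-concave density on $\R^2$ with identity covariance is at most $C$.
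\item[(F4)] For $n$ i.i.d.\ variables in $[0,1]$, with probability at least $1-2e^{-t}$, the sample mean and the true mean are each at most twice the other plus $Ct/n$. For $d/4\le n\le d$, the same inequalities hold with $t=Cv\log d$ for all sets in a class of VC dimension $v$, with probability at least $1-d^{-3}$~\cite{ast}.
\item[(F5)] Any $n$ polynomials of degree at most two in $v\le n$ variables take at most $(8en/v)^v$ patterns of nonzero signs~\cite{warren}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
We may assume $\bar r\le d$. The $d^3$ numbers $N_\tau$ are quadratics in the $2d\bar r$ entries of a factorization of $N$. Subtract a small positive constant from each to remove zeros. By (F5), there are at most $d^{Cd\bar r}$ labelings. Apply (F4) and a union bound.
\end{proof}

Put $s_i=\|\Sigma g_i\|$ and $u_i=\Sigma g_i/s_i$, so that $M_{ij}=s_iu_i^Tg_j$. Let $F_i$ be the distribution function of $u_i^Tg$ for $g\sim\pi$. By (F2) and (F4), with probability at least $1-2d^{-3}$ we have
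\begin{equation}\label{eq:items}
\max_j\|g_j\|\lesssim1,\qquad
\frac{\pi(U)}{2\mu}-\epsilon_0\le\Pr_j[g_j\in U]\le2\mu\,\pi(U)+\epsilon_0
\end{equation}
for every intersection $U$ of at most four halfspaces, where $\epsilon_0=Cr\log d/d$.

\subsection{Good panels}\label{app:panel}

Given a panel and a tuple $q$ of regular functions, define
\[
w(g)=\omega\big((F_a(u_a^Tg))_a\big),\qquad H_q(g)=w(g)\Big|\sum_aq_a(F_a(u_a^Tg))\Big|.
\]
Let $t_0=1/(60\mu m^2)$, and let $\err_a$ denote the error on triplets with first index $a$. The panel is \emph{good} if \eqref{eq:items} and the following hold.
\begin{itemize}
\item[(P1)] Each $\|g_a\|^2\le30\mu mr$. Each $g_a$ is at distance at least $t_0$ from the span of any $r-1$ other members. For $a\ne b$, $|g_{a1}g_{b2}-g_{a2}g_{b1}|\ge t_0^2$.
\item[(P2)] $\sum_a\err_a(N)\le20m\delta$.
\item[(P3)] For all regular tuples, $\E_jH_q(g_j)\lesssim\E_\pi H_q+1/d$ and $\E_\pi H_q\lesssim\E_jH_q(g_j)+1/d$.
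\end{itemize}

\begin{lem}\label{lem:panel}
The probability that \eqref{eq:items} holds and a given round starts with $\err(N)\le\delta$, but none of its panels is good, is at most $Cd^{-3}\log d$.
\end{lem}
\begin{proof}
We have $\E\|g_a\|^2\le\mu r$, and every unit linear form of $g_a$ has density at most $\mu$. So each of the three parts of (P1) fails with probability at most $1/30$. For the third part, first require $|g_{a1}|\ge t_0$, and then condition on $g_a$. Disjoint panels have independent vectors.

Given the items, $N$ and the earlier panels, each member of a panel is uniform on at least $d/2$ items. By Markov's inequality, (P2) fails with conditional probability at most $1/10$. By Azuma's inequality, each of (P1) and (P2) holds for more than half of the panels, except with probability $d^{-3}$.

It remains to show that (P3) fails with probability at most $d^{-3}$ for each panel. Condition on its vectors; the other $d-m$ items are i.i.d. For regular $q_a$, the function $\bar p\,q_a(p)$ is $2$-Lipschitz and vanishes at $0$. Since $\omega(x)\le\bar x_a$, for each $t\le m$ the functions $H_q$ have a uniform $t/4$-net of size $\exp(Cm^2/t)$. Apply (F4) to the events $\{H>3t/4\}$, for all $H$ in the net and all dyadic $t\in[1/d,m]$. For every regular $q$ this gives
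\[
\Pr_j[H_q(g_j)>t]\lesssim\pi[H_q>t/2]+\frac1{td},
\]
and likewise with the two measures exchanged. Multiplying by $t$ and summing over $t$ proves (P3).
\end{proof}

Fix a good panel for the next four subsections. We record some consequences of the definition.

\emph{Geometry.} We have $s_a\le\|g_a\|\lesssim1$. The first two coordinates give $s_as_b\sin\angle(u_a,u_b)\ge\lambda_2t_0^2$. Hence $s_a\gtrsim1$ and $\sin\angle(u_a,u_b)\gtrsim1$. Take a nontrivial relation $\sum_a\alpha_ag_a=0$. Pairing it with the unit normal to the members other than $a,b$ shows that $|\alpha_a|\lesssim|\alpha_b|$. Multiplying by $\Sigma$ and normalizing gives
\begin{equation}\label{eq:relation}
\sum_ac_au_a=0,\qquad1\lesssim|c_a|\le1.
\end{equation}
In the same way, each coordinate vector is a combination of $g_1,\dots,g_r$ with coefficients at most $1/t_0$ in absolute value. So for all $g$,
\begin{equation}\label{eq:span}
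\lambda_l\,(g)_l=\sum_ab_{la}\,u_a^Tg,\qquad|b_{la}|\lesssim1.
\end{equation}

\emph{Ranks.} Cut $[0,1]$ into equal cells of length $\Delta\in[4\mu\epsilon_0,8\mu\epsilon_0]$. By \eqref{eq:items}, each cell contains a fraction between $\Delta/(4\mu)$ and $4\mu\Delta$ of the numbers $F_a(u_a^Tg_j)$. Let $\sigma_a$ interpolate their empirical distribution function linearly on each cell. It is an increasing bijection of $[0,1]$, and both $\sigma_a$ and $\sigma_a^{-1}$ are $4\mu$-Lipschitz. Thus it changes $\bar p$ by a factor of at most $4\mu$, and $q\circ\sigma_a^{\pm1}/(4\mu)^2$ is regular whenever $q$ is.

Define $R_a(g)=\sigma_a(F_a(u_a^Tg))$ and $R_j=(R_a(g_j))_a$. The true rank $\frac1d\#\{k:M_{ak}<M_{aj}\}$ is within $4\mu\Delta$ of $R_a(g_j)$. Its distance from $\hat R_{aj}$, averaged over $j$, is at most $\err_a(N)$. Therefore
\begin{equation}\label{eq:ranks}
\E_j\|\hat R_j-R_j\|_\infty\lesssim\delta,\qquad\frac{w(g_j)}{4\mu}\le\omega(R_j)\le4\mu\,w(g_j).
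\end{equation}

\emph{Transfer.} Let $J(q)=\E_\pi[w\,|\sum_aq_a(R_a)|]$. For regular $q_a$, the map $x\mapsto\omega(x)q_a(x_a)$ is $2$-Lipschitz in the maximum norm, because $\omega(x)\le\bar x_a$. Combine this with \eqref{eq:ranks}, and apply (P3) to the functions $q_a\circ\sigma_a/(4\mu)^2$. For every regular tuple we obtain
\begin{equation}\label{eq:transfer}
\hat J(q)\lesssim J(q)+\delta,\qquad J(q)\lesssim\hat J(q)+\delta.
\end{equation}

\subsection{Rigidity}

\begin{lem}[Rigidity]\label{lem:rigid}
There is a choice of $h\gtrsim1$ such that the following holds for every good panel. If $q_1,\dots,q_m:[0,1]\to[-1,1]$ each integrate to zero over every bin, then
\[
\sum_a\E_\pi\big[w\,|q_a(R_a)|\big]\lesssim J(q)+1/d.
\]
\end{lem}
\begin{proof}
Until $h$ is chosen in the last line, implied factors do not depend on it.

\emph{Step 1: the weighted density.} Let $\nu=w\pi/\E_\pi w$, which is log-concave by (F1). Since $\pi[w\le t]\le2mt$, every set $U$ satisfies $\E_\pi[w1_U]\ge\pi(U)^2/(8m)$. As $w\le1/2$, it follows that
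\begin{equation}\label{eq:nu}
\nu\le4m\pi,\qquad\nu(U)\ge\pi(U)^2/(8m).
\end{equation}
Under $\nu$, every unit linear form thus has density at most $4m$ and second moment at most $4m$. By (F2), its variance is at least $c/m^2$. By (F3), $\nu\ge e^{-Cr}\sup\nu$ on a ball $\mathcal B$ of radius $\varrho=c/m$, whose points have norm $\lesssim1$.

\emph{Step 2: the local scale.} Fix $a$. Let $f$ and $\psi$ be the densities of $x=u_a^Tg$ under $\pi$ and $\nu$. Fix a bin, and let $I\subset\R$ be its preimage under $\sigma_a\circ F_a$. Choose $x_0\in I$, and put $p=F_a(x_0)$ and $\ell=\bar p/f(x_0)$. Then $\bar p\ge1/(4\mu d)\ge2d^{-2}$. By (F2), $\ell\le C$ and $|x_0|\le C\log d$.

By concavity, $f\circ F_a^{-1}$ lies between $\frac12f(x_0)$ and $\frac32f(x_0)$ on $[p-\bar p/2,p+\bar p/2]$. So $F_a$ maps $[x_0-\ell/3,x_0+\ell/3]$ into this range. By \eqref{eq:nu} and (F2), we have $d^{-6}\le\psi\le d$ on $[x_0-\ell/3,x_0+\ell/3]$. Since $\log\psi$ is concave,
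\begin{equation}\label{eq:loglip}
\log\psi\ \text{ is }\ (C\log d/\ell)\text{-Lipschitz on }[x_0-\ell/6,\,x_0+\ell/6].
\end{equation}
The interval $F_a(I)$ has $\int dp/\bar p\le16\mu^2h$. So for small $h$ it lies in the range above, and $|I|\lesssim h\ell$. Write $\phi=q_a\circ\sigma_a\circ F_a$. By hypothesis, $\phi$ has mean zero under the probability density on $I$ proportional to $\sigma_a'(F_a)f$. This density is $\lesssim1/|I|$.

\emph{Step 3: a smooth density below $2\nu$.} Let $t=\theta\ell$, where $\theta$ is chosen below. For $\xi\in\mathcal B$, let $\nu_\xi$ be the density of $(1-t)g+t\xi$ with $g\sim\nu$. Log-concavity gives
\[
\nu((1-t)g+t\xi)\ge\nu(g)^{1-t}\nu(\xi)^t\ge e^{-Crt}\nu(g).
\]
Hence $\nu_\xi\le(1-t)^{-r}e^{Crt}\nu\le2\nu$ when $\theta\le c/r$. Let $\chi$ be the average of $\nu_\xi$ over $\xi$ in the concentric ball of radius $\varrho/2$. Then $\chi\le2\nu$.

The marginal of $\chi$ along $u_a$ is
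\[
\chi_a(x)=\frac1{1-t}\,\E_\xi\,\psi\Big(\frac{x-tu_a^T\xi}{1-t}\Big).
\]
For $x\in I$, the argument of $\psi$ is at distance $\lesssim(\theta+h)\ell$ from $x_0$. By \eqref{eq:loglip}, we can fix $\theta\gtrsim1$ so that, for all $h\le\theta$,
\begin{equation}\label{eq:marg}
\chi_a(x')\ge\psi(x)/2\qquad\text{for all }x,x'\in I.
\end{equation}
Finally, $\nu_\xi(g+e)=\nu_{\xi-e/t}(g)$. Shifting the uniform distribution on the small ball by $e/t$ changes it by at most $2r\|e\|/(t\varrho)$ in total variation. Therefore
\begin{equation}\label{eq:shift}
|\chi(g+e)-\chi(g)|\lesssim\frac{\|e\|}\ell\,\nu(g)\qquad\text{whenever }\|e\|\le t\varrho/2.
\end{equation}

\emph{Step 4: comparing two slices.} Write $[H]_x$ for the integral of $H$ over the hyperplane $u_a^Tg=x$. Put $H_b=q_b(R_b)$ and $H=\sum_bH_b$. Then
\begin{equation}\label{eq:slice}
[\chi H]_x=\phi(x)\chi_a(x)+\sum_{b\ne a}[\chi H_b]_x.
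\end{equation}
Let $x,x'\in I$ and $b\ne a$. Since $\sin\angle(u_a,u_b)\gtrsim1$, there is $e\perp u_b$ with $u_a^Te=x'-x$ and $\|e\|\lesssim h\ell$. Translation by $e$ maps the first hyperplane to the second, and leaves $H_b$ unchanged. So for small $h$, \eqref{eq:shift} gives
\[
\big|[\chi H_b]_{x'}-[\chi H_b]_x\big|\lesssim h\,[\nu|H_b|]_x,\qquad|\chi_a(x')-\chi_a(x)|\lesssim h\,\psi(x).
\]
Subtract \eqref{eq:slice} at $x'$ from \eqref{eq:slice} at $x$, and use \eqref{eq:marg}. This gives
\[
\psi(x)\,|\phi(x)-\phi(x')|\lesssim[\nu|H|]_x+[\nu|H|]_{x'}+h\sum_{b=1}^m[\nu|H_b|]_x.
\]
Average over $x'$ with the density from Step 2. Since $\phi$ has mean zero, the left side becomes at least $\psi(x)|\phi(x)|$. Integrating over $x\in I$ yields
\[
\int_I[\nu|H_a|]_x\,dx\lesssim\int_I[\nu|H|]_x\,dx+h\sum_b\int_I[\nu|H_b|]_x\,dx.
\]
Sum over the bins and over $a$. The points outside the bins have $\nu$-mass $\lesssim1/d$, so
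\[
\sum_a\E_\nu|H_a|\le P^c\Big(\E_\nu|H|+\frac1d+h\sum_b\E_\nu|H_b|\Big).
\]
Choose $h\le P^{-c}/2$, absorb the last term, and multiply by $\E_\pi w$.
\end{proof}

\subsection{Accuracy of the features}

\begin{proof}[Proof of Lemma~\ref{lem:feat}]
We first discretize the true quantile functions. If $q$ is regular and $\tilde q$ interpolates it linearly at the multiples of $1/d$, then $\tilde q/2\in\mathcal F$ and $\bar p\,|q-\tilde q|\le2/d$. On the two end cells this follows from $|q|\le1$. On the others it holds because $\bar p$ varies by a factor of at most two.

Let $Q_a$ equal $F_a^{-1}$ on $[1/d,1-1/d]$, extended by constants. By (F2), $Q_a/(C\log d)$ is regular and $\bar p\,|Q_a-F_a^{-1}|\le C/d$. Let $\tilde Q_a$ interpolate $Q_a\circ\sigma_a^{-1}$. Then $\tilde Q_a/K_0\in\mathcal F$ for $K_0=C\mu^2\log d$, and for every $j$,
\[
\omega(R_j)\,|\tilde Q_a(R_a(g_j))-u_a^Tg_j|\lesssim1/d.
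\]
The map $x\mapsto\omega(x)(\tilde Q_a(x_a)-u_a^Tg_j)$ has Lipschitz constant $\lesssim1$. So \eqref{eq:ranks} gives
\begin{equation}\label{eq:link}
\E_j\,\hat\omega_j|\tilde Q_a(\hat R_{aj})-u_a^Tg_j|\lesssim\delta.
\end{equation}
Put $q_a^\star=c_a\tilde Q_a/K_0$. By \eqref{eq:relation} and \eqref{eq:link}, $\hat J(q^\star)\lesssim\delta$. Choose $B_0$ so that $q^\star\in\mathcal Q$.

By the spanner property, $\Lambda q^\star=\sum_l\alpha_l\Lambda q^{(l)}$ with $|\alpha_l|\le2$. Since $\mathcal Q$ is convex and symmetric, it contains
\[
q=\frac{q^\star-\sum_l\alpha_lq^{(l)}}{1+2D_0},
\]
and $\Lambda q=0$. By \eqref{eq:transfer}, $J(q)\lesssim\delta$. By Lemma~\ref{lem:rigid}, $\E_\pi[w|q_a(R_a)|]\lesssim\delta$ for each $a$. Now apply \eqref{eq:transfer} to the tuple whose only nonzero component is $q_a$. Since $D_0\lesssim1$, we get
\[
\E_j\,\hat\omega_j\Big|q_a^\star(\hat R_{aj})-\sum_l\alpha_lq_a^{(l)}(\hat R_{aj})\Big|\lesssim\delta.
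\]
Multiply by $K_0/|c_a|\lesssim1$ and use \eqref{eq:link}. This approximates each $u_a^Tg_j$, with weighted error $\lesssim\delta$, by a linear function of $v_j$ with coefficients $\lesssim1$. Equation \eqref{eq:span} finishes the proof.
\end{proof}

\subsection{The residual}

\begin{proof}[Proof of Lemma~\ref{lem:resid}]
Let $w_0=\sum_{j\in S_0}\hat\omega_j$. Removing an item $j$ in the splitting step multiplies $\det\Gamma_S$ by
\[
1-\hat\omega_jv_j^T\Gamma_S^{-1}v_j/w_0\le\exp(-K\hat\omega_j/w_0).
\]
The determinant stays between $\delta^{2D}$ and $(\delta^2+D)^D$, so at most half of the weight $w_0$ is removed. Positive weights are at least $1/d$. Hence there are at most $2\log_2d+1$ groups, and $V$ has $\lesssim1$ columns.

Let $S$ be a group, and let $\E_S$ be the $\hat\omega$-weighted average over $S$. Fix $l$, and put $f_j=\beta_l^Tv_j$. By Cauchy--Schwarz, every $j\in S$ satisfies
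\[
f_j^2\le K\,\beta_l^T\Gamma_S\beta_l\le K\big(\delta^2\|\beta_l\|^2+\max_S|f|\cdot\E_S|f|\big).
\]
Therefore
\begin{equation}\label{eq:sup}
\max_S|f|\lesssim\E_S|f|+\delta.
\end{equation}
If $\lambda_l\ge\delta$ and $\E_S|\lambda_lg_{jl}-f_j|\le\lambda_l$, set $\hat g_{jl}=f_j/\lambda_l$ on $S$. By \eqref{eq:sup}, $|\hat g_{jl}|\lesssim1$. Otherwise set $\hat g_{jl}=0$ on $S$. In that case
\[
\lambda_l\E_S|g_{jl}|\lesssim\lambda_l\le\delta+\E_S|\lambda_lg_{jl}-f_j|.
\]
Also set $\hat g_{jl}=0$ when $\hat\omega_j=0$. Summing over the groups and using Lemma~\ref{lem:feat}, the errors $e_{jl}=g_{jl}-\hat g_{jl}$ satisfy
\[
|e_{jl}|\lesssim1,\qquad\lambda_l\,\E_j\hat\omega_j|e_{jl}|\lesssim\delta.
\]
Let $\hat G=(\hat g_{jl})$, $E=(e_{jl})$ and $U=(\hat G/2+E)\Sigma$. Then
\[
M=\hat GU^T+U\hat G^T+E\Sigma E^T.
\]
The columns of $\hat G$ lie in the range of $V$. So we may take $A_\star=U\hat G^TV$ and $W^\star=E\Sigma E^T$. The claimed bounds follow because $W^\star_{jj}=\sum_l\lambda_le_{jl}^2$.
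\end{proof}

We now fix $B\ge4$ to be at least four times each implied factor in Lemma~\ref{lem:resid}.

\subsection{Margins of the ground truth}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Let $L_i=1/\max(s_i,d^{-1/2})$ and $w_i=w(g_i)+1/d$. If $s_i\le t$, then $|g_{i1}|\le t$ and $|g_{i2}|\le\kappa_2t$. So (F3) and \eqref{eq:items} give
\[
\Pr_i[s_i\le t]\lesssim t^2+1/d,\qquad\Pr_i[w(g_i)\le t]\lesssim t+1/d.
\]
Integrating these tails shows that $\E_iL_i^2\lesssim1$ and $\E_i[1/w_i]\lesssim1$.

The quantities $L_i$ and $1/w_i$ are never large together. Indeed, the symmetry of $M$ gives
\[
|u_a^Tg_i|=|g_a^T\Sigma g_i|/s_a\lesssim s_i.
\]
So either $s_i\gtrsim1$, or $|u_a^Tg_i|\le1/10$ for every $a$. In the second case (F2) gives $w(g_i)\ge1/e-1/10>1/4$. Hence $\E_i[(1+L_i)^2/w_i]\lesssim1$.

Let $x\in\mathcal X$. By \eqref{eq:ranks}, $w(g_i)\lesssim\hat\omega_i+\|\hat R_i-R_i\|_\infty$. Since $x_i\le B$, it follows that $\E_iw_ix_i\lesssim\delta$. By Cauchy--Schwarz,
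\begin{equation}\label{eq:sqrt}
\E_i\big[(1+L_i)\sqrt{x_i}\big]\lesssim\sqrt\delta.
\end{equation}
For fixed $i,j$, (F2) and \eqref{eq:items} give $\Pr_k[|M_{ij}-M_{ik}|\le t]\lesssim t/s_i+1/d$. So for every $\gamma>0$,
\[
\E_k\frac\gamma{\gamma+|M_{ij}-M_{ik}|}\le\frac1d+\int_{1/d}^1\Pr_k\Big[|M_{ij}-M_{ik}|\le\frac\gamma y\Big]\,dy\lesssim\frac\gamma{s_i}+\frac1d.
\]
The fraction on the left is subadditive in $\gamma$, and the indices $j,k$ play symmetric roles. Rows with $s_i<d^{-1/2}$ make up a fraction $\lesssim1/d$. Hence, by \eqref{eq:sqrt},
\[
\E_\tau\frac{\gamma_\tau(x)}{\gamma_\tau(x)+|M_\tau|}\lesssim\eta\,\E_i[L_i\sqrt{x_i}]\;\E_j[\sqrt{x_j}]+\frac1d\lesssim\eta\delta+\frac1d.
\]
To make this uniform in $x$, round each $x_i$ up to $\delta$ times a power of two. This increases each fraction, by a factor of at most two. All of $[\delta,B]^d$ is rounded to at most $d^d$ vectors, which do not depend on the panel. Apply (F4) with $t=Cd\log d$ and a union bound.
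\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a round that starts with $\err(N)\le\delta$ and has a good panel. We will choose $C_\star$ so that labels can be wrong only when $|M_\tau|\le\eta\epsilon/2\le\eta\delta/2$. Then at $N'=M$ we have $y_t\ge\max(|M_{\tau_t}|,\eta\delta/2)$ for every $t$. By Lemma~\ref{lem:resid}, $(A_\star,W^\star)$ is feasible for \eqref{eq:fit}, with value at most $\Psi$.

\emph{Solving \eqref{eq:fit}.} Each $\gamma_\tau(x)$ is concave in $x$ and at least $2\eta\delta$. For $y\ge0$, the function $\gamma/(\gamma+y)$ is increasing and concave in $\gamma$, and convex in $y$. So the inner problem is a concave maximization and the outer problem is a convex minimization. Their Lipschitz constants and diameters are $d^{O(1)}$. The outer feasible set contains a ball of radius $d^{-O(1)}$, centered at $(A_\star,W^\star+d^{-3}I)$. The ellipsoid method~\cite{gls} therefore finds a feasible point of value at most $\Psi+\eta\delta$ in $d^{O(1)}$ operations. On every panel we stop after this many operations, and discard the panel if no feasible point was found. The other steps also take $d^{O(1)}$ operations.

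\emph{Training error.} Let $N'$ be the solution for the good panel, and put $x_j=W_{jj}+\delta$, so that $x\in\mathcal X$. By the Johnson--Lindenstrauss lemma (see \cite{av}), with probability at least $1-d^{-3}$ rounding changes every $W_{ij}$ by at most $\eta\sqrt{W_{ii}W_{jj}}$. It then changes $N'_\tau$ by at most $\gamma_\tau(x)$. So the candidate can disagree with $Y_t$ only if $Y_tN'_{\tau_t}\le\gamma_{\tau_t}(x)$. In that case $y_t\le\frac32\gamma_{\tau_t}(x)$, and the $t$-th term of \eqref{eq:fit} is at least $1/3$.

The selected candidate thus disagrees with at most a fraction $3(\Psi+\eta\delta)$ of the labels. Each wrong label contributes at least $1/2$ to the sum defining $\Psi$, so at most a fraction $2\Psi$ of the labels are wrong. Hence the new matrix $N_+$ has $\widehat\err(N_+)\le5\Psi+3\eta\delta$.

\emph{Contraction.} Every candidate has rank $\lesssim\eta^{-2}$. Theorem~\ref{thm:count} and Lemma~\ref{lem:margin} give
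\[
\err(N_+)\le P^{c_0}\Big(\eta\delta+\frac1d+\frac d{\eta^2n}\Big),
\]
where the absolute constant $c_0$ does not depend on $\eta$. Set $\eta=P^{-c_0-3}\le P^{-c_0}/6$. For large $C_\star$ we have $1/d\le\eta\epsilon\le\eta\delta$. The choice of $n$ gives $d/(\eta^2n)\le\eta\delta$. Therefore $\err(N_+)\le\delta/2$.

The first round starts with $\err(0)\le1$, so by induction the output has error at most $\epsilon$. The batch sizes grow geometrically and sum to at most $4d/(\eta^3\epsilon)$. There are at most $\log_2d+1$ rounds. By Lemma~\ref{lem:panel} and a union bound, the failure probability is at most $Cd^{-3}\log^2d\le1/d$. Taking $C_\star$ large enough gives all the claims.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the sampled triplets and the randomness of the algorithm. At least half of the items occur in at most $n=\lceil6T/d\rceil$ triplets. Fix such an item $i$, and condition on $\|z_i\|$ and on all other items. The direction $u=z_i/\|z_i\|$ is uniform on the sphere.

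At most $n$ labels depend on $u$, and each is the sign of an affine function of $u$. Stereographic projection turns these into signs of quadratics in $r-1$ variables. By (F5), outside a null set of directions the algorithm has at most $(Cn/r)^{r-1}$ possible outputs.

Two directions $u,u'$ order a Gaussian pair $z_j,z_k$ differently with probability proportional to $\angle(u,u')$. Split the pairs of items other than $i$ into at most $d$ matchings of size $\lfloor(d-1)/2\rfloor$. Within a matching, the differences $z_j-z_k$ are i.i.d. Apply (F4) to double wedges, which have VC dimension $O(r)$, in each matching. With probability at least $1/2$ over the other items, all $u,u'$ then disagree on a fraction at least
\[
c\,\angle(u,u')-Cr\log d/d
\]
of the pairs.

Let $\epsilon=c'r/n$ for a small constant $c'$. If the constant in the hypothesis $T\le cd^2/\log d$ is small enough, then $Cr\log d/d\le\epsilon$. Suppose that one output has error at most $\epsilon$ in row $i$ under both $u$ and $u'$. Then $\angle(u,u')\le C\epsilon$. So each output is this accurate only for directions in a cap of measure at most $(C\epsilon)^{r-1}$. All outputs together cover measure at most $(Cn\epsilon/r)^{r-1}\le1/2$.

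Thus row $i$ has error above $\epsilon$ with probability at least $1/4$. Averaging over $i$ gives $\E\,\err(N)\ge\epsilon/8\ge c\,rd/T$.
\end{proof}

\end{document}
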